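# A Square-Root Law for Anonymized Marginals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kifer and Gehrke proposed publishing many marginals of a table, provided that the collection is decomposable, each marginal is $k$-anonymous, and the maximum entropy estimate built from the collection is $\ell$-diverse. The counts are exact, and their number is not explicitly limited. We ask how much this framework can release about the sensitive attribute.

Suppose that the $n$ sensitive values are independent, lie in a fixed domain, and take each value with probability bounded away from zero. Their distributions may otherwise depend arbitrarily on the nonsensitive attributes. Suppose also that there are at most $n^{1/7}$ attributes, counting hierarchy levels, and that $k$ exceeds a large multiple of $\log^3 n$. We show that, with overwhelming probability, every permitted collection has only $O(n\sqrt{\log n/k})$ free counts involving the sensitive attribute. The release therefore reveals $O(n\log^{3/2}n/\sqrt k)$ bits, even to an adversary who knows every quasi-identifier, however the publisher selects it. For $k\le n^{2/7}$ this is optimal up to logarithmic factors: we construct permitted collections that expose $\Omega(n\log k/\sqrt k)$ individuals. Without decomposability, the same privacy requirements allow $\Omega(n/\log n)$ individuals to be exposed.

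## 1. INTRODUCTION

A $k$-anonymous table [20] divides $n$ individuals into groups of size at least $k$ and reports a histogram of the sensitive attribute for each group. It therefore offers an analyst only $O(n/k)$ numbers about that attribute. Kifer and Gehrke [14] showed how to offer more by publishing a collection of anonymized marginals. They require the maximum entropy (maxent) distribution of the collection to be $\ell$-diverse [17], and they keep the computations tractable by using decomposable collections.

It is not clear how far this can be taken, and there is reason to worry about the answer. A lower bound on group sizes does not prevent an adversary from subtracting one count from another [6], and sufficiently many accurate marginals determine the sensitive column [7, 12, 13]. The maxent test does not seem to address such attacks. It models an observer who has only the marginals, whereas a real adversary may know exactly who belongs to each group.

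Figure 1 shows three marginals of a table with 20 patients. Each is 9-anonymous and $(3,2)$-diverse, which here means that the odds of flu in every group lie between $1/3$ and $3$. Suppose that the patients with $X_2=1$ are those with $X_1=1$ together with Alice, and the patients with $X_3=1$ are those with $X_1=1$ together with Bob. The first two marginals reveal that Alice has the flu, and the pair passes the maxent test. The third would reveal that Bob is healthy, but the test rejects the triple: the estimated odds at $(1,1,1)$ are $\frac64\cdot\frac74\cdot\frac65>3$. A modest imbalance has been counted three times.

| | $X_1=1$ | $X_1=0$ | $X_2=1$ | $X_2=0$ | $X_3=1$ | $X_3=0$ |
|---|---|---|---|---|---|---|
| Flu | 6 | 4 | 7 | 3 | 6 | 4 |
| Healthy | 4 | 6 | 4 | 6 | 5 | 5 |

**Figure 1: Three Overlapping Marginals**

We will show that this rejection is an instance of a general law. Chance produces imbalances of relative size about $1/\sqrt k$, and the maxent formula compounds them. Under the assumptions of Section 3, a decomposable collection fails the test once it holds much more than $\sqrt k$ tables' worth of counts. This is a ceiling on what can be injected. It is also a privacy guarantee, since so few counts cannot determine much of the sensitive column.

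We review the framework in Section 2 and state the upper bound in Section 3. Its proof has a deterministic part, in Section 4, where we find tuples on which the imbalances add up, and a probabilistic part, in Section 5. In Section 6 we show that the exponent $1/2$ is optimal and that the bound fails without decomposability. Earlier work is discussed in Section 7.

In short, our contributions are a nearly tight bound on the disclosure permitted by [14] for independent random sensitive values, and a proof that decomposability, which was adopted for speed, is essential to that bound.

## 2. PRELIMINARIES

We first recall the privacy requirements and then set up notation for decomposable collections.

### 2.1 Privacy Requirements

The individuals are $[n]=\{1,\dots,n\}$, with $n\ge3$ and $k\le n$. There is one sensitive attribute $C$, with domain $[m]$, and it is not generalized. The *sensitive column* is $Y=(Y_1,\dots,Y_n)$. As in [14, Section 6.1], every level of a generalization hierarchy is represented by an induced attribute. We write $d\ge1$ for the number of induced nonsensitive attributes.

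**DEFINITION 2.1 (ANONYMITY [14]).** *A collection of marginals is $k$-link anonymous if, in each marginal, every combination of nonsensitive values occurs either never or at least $k$ times. It is $k$-combinatorially anonymous if every nonsensitive tuple that occurs in some table consistent with the collection occurs at least $k$ times in some such table.*

Counts $r_{(1)}\ge\dots\ge r_{(m)}$ are $(c,\ell)$-*diverse* if $r_{(1)}\le c\,(r_{(\ell)}+\dots+r_{(m)})$. *Maxent $\ell$-diversity* imposes this condition, or another version of $\ell$-diversity, on the maxent estimate of the counts at every nonsensitive tuple. Our upper bound needs only a weak consequence.

**DEFINITION 2.2 (TEST).** *Let $\Gamma\ge1$. A collection passes the $\Gamma$-test if, at every nonsensitive tuple, the maxent count of each sensitive value is at most $\Gamma$ times the sum of the maxent counts of the other values.*

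Maxent $(c,\ell)$-diversity with $\ell\ge2$ implies the test with $\Gamma=\max(c,1)$. The entropy version [17] with $\ell>1$ implies it for some $\Gamma$ depending on $m$ and $\ell$.

### 2.2 Decomposable Marginals

A *scheme* is the set of maximal cliques of a triangulated graph on some of the attributes. Publishing a scheme means publishing the marginal on each clique. There are at most $2^{(d+1)(d+2)/2}\le2^{3d^2}$ schemes.

Only the cliques containing $C$ affect the test [14, Propositions 7.1 and 7.3]. List them in a perfect sequence $\mathcal E_1\cup\{C\},\dots,\mathcal E_p\cup\{C\}$, where $p\le d$. Thus, for $v\ge2$, the separator $\mathcal S_v=\mathcal E_v\cap(\mathcal E_1\cup\dots\cup\mathcal E_{v-1})$ lies in an earlier $\mathcal E_j$. We put $\mathcal S_1=\emptyset$.

A *cell* of marginal $v$ is a nonempty maximal set of individuals who agree on $\mathcal E_v$. A *separator group* is defined in the same way from $\mathcal S_v$, and a *group* is either of these. Groups belonging to different marginals are counted separately, even if they coincide as sets. Each cell $U$ lies in a separator group $\hat U$ of its marginal, and it is *split* if $U\ne\hat U$.

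**DEFINITION 2.3 (DEGREES OF FREEDOM).** *The number of degrees of freedom $M$ of a scheme is its number of cells minus its number of separator groups.*

There are at most $2M$ split cells, and at least $M$ cells satisfy $|U|\le|\hat U|/2$.

Let $N_b(G)$ be the number of $i\in G$ with $Y_i=b$. Given the scheme and the nonsensitive data, all published counts are determined by $m(M+1)$ integers between $0$ and $n$. It suffices to give the totals $N_b([n])$ and the counts of all but one cell in each separator group, because the counts of a separator group follow from earlier marginals.

A *profile* $x$ is an assignment to $\mathcal E_1\cup\dots\cup\mathcal E_p$ whose restriction to each $\mathcal E_v$ occurs in the table. It selects a cell $x_v$ of each marginal, but need not belong to any actual individual. For $w\in\mathbb R^n$, write $w(G)=\sum_{i\in G}w_i$. If $w(U)>0$ for every cell, define

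$$Q_w(x)=w([n])\prod_{v=1}^p\frac{w(x_v)}{w(\hat x_v)}.\tag{1}$$

The maxent count of value $b$ at $x$ is given by (1) with $N_b$ in place of $w$ [14, Equation 2]. We denote its logarithm by $L_b(x)$ whenever all $N_b(x_v)$ are positive.

The next fact is standard [15, 21]. What matters for us is that it allows negative weights on individuals.

**LEMMA 2.1.** *If $w(U)>0$ for every cell, then $Q_w$ is a nonnegative measure on profiles, and the profiles that select a cell $U$ have total mass $w(U)$.*

**PROOF.** Equation (1) starts with mass $w([n])$ and chooses the cells in order. The earlier choices determine $\hat x_v$, and a cell $U\subseteq\hat x_v$ is chosen with probability $w(U)/w(\hat x_v)$. For $v\ge2$, each separator group $S$ is a union of cells of an earlier marginal. By induction it receives mass $w(S)$, so $U$ receives mass $w(U)$. ∎

We call a nonnegative measure $\nu$ on profiles *spread* if the profiles selecting any cell $U$ have mass at most $2|U|$. The corresponding bound then holds for separator groups, and the total mass is at most $2n$.

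## 3. MEASURING DISCLOSURE

In this section we describe the adversary (Section 3.1) and state the upper bound (Section 3.2).

### 3.1 The Model

The nonsensitive data and the hierarchies are arbitrary, fixed, and known to the adversary. The values $Y_i$ are independent, and

$$\pi_i(b):=\Pr[Y_i=b]\ge\beta\qquad\text{for all }i\text{ and }b.$$

The distributions $\pi_i$ may all be different. We treat $m\ge2$, $\beta>0$ and $\Gamma$ as constants. Implied constants in Sections 3–5 depend only on them.

A scheme is *admissible* for $Y$ if it is $k$-link anonymous and passes the $\Gamma$-test. A *publisher* is any procedure, possibly randomized, that looks at $Y$ and releases either nothing or an admissible scheme with its counts. In particular, it may search for the scheme of best utility. We denote its output by $\mathcal R$, and measure disclosure by the mutual information $I(Y;\mathcal R)$. Individual $i$ is *exposed* if the posterior distribution of $Y_i$ given $\mathcal R$ is concentrated on one value.

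### 3.2 The Square-Root Law

A scheme with $p$ marginals containing $C$ can have on the order of $pn/k$ degrees of freedom. Our main estimate says that such a scheme rarely passes if $M$ is large.

**THEOREM 3.1 (FIXED SCHEMES).** *In the model of Section 3.1 there is a constant $K$ with the following property. Let $k\ge K\ln^3n$, and fix a $k$-link anonymous scheme with $p\le n$ and $M\ge Kn\sqrt{\ln n/k}$. The scheme passes the $\Gamma$-test with probability at most*

$$p\exp\!\left(-\frac{\beta^2n}{4096\,p^4}\right).$$

This probability is small enough to cover all schemes at once.

**THEOREM 3.2 (SQUARE-ROOT LAW).** *In the model of Section 3.1, let $d\le n^{1/7}$ and $k\ge K\ln^3n$, where $K$ is a sufficiently large constant.*

1. *With probability at least $1-\exp(-n^{2/5})$, every admissible scheme has $M<Kn\sqrt{\ln n/k}$.*
2. *Every publisher satisfies $I(Y;\mathcal R)=O(n\log^{3/2}n/\sqrt k)$.*
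3. *The expected number of exposed individuals is $O(n\log^{3/2}n/\sqrt k)$. Averaged over $i$, the expected total variation distance between the posterior of $Y_i$ and $\pi_i$ is $O(\log^{3/4}n/k^{1/4})$.*

**PROOF.** Since $n\ge k\ge K$, we may assume that $n$ is large. By Theorem 3.1 and a union bound, the event in part 1 fails with probability at most

$$2^{3n^{2/7}}\,n\,\exp(-\beta^2n^{3/7}/4096)\le\exp(-n^{2/5}).$$

On that event, $\mathcal R$ is described by a scheme and $O(n\sqrt{\log n/k})$ integers between $0$ and $n$. Conditioning on whether the event occurs gives

$$I(Y;\mathcal R)\le\ln2+O\!\left(d^2+n\sqrt{\log n/k}\,\log n\right)+e^{-n^{2/5}}n\ln m.$$

Part 2 follows because $d^2\le\sqrt n\le n/\sqrt k$.

By independence, $\sum_iI(Y_i;\mathcal R)\le I(Y;\mathcal R)$. The $i$th term is the expected KL-divergence of the posterior of $Y_i$ from $\pi_i$. When $i$ is exposed, this divergence is at least $-\ln(1-\beta)$, which gives the first claim of part 3. The inequalities of Pinsker and Jensen give the second. ∎

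## 4. STEERING A PROFILE

We now begin the proof of Theorem 3.1. Chance changes every cell count by a relative amount $O(\delta)$, where $\delta$ is about $\sqrt{\log n/k}$. We can magnify these changes by a factor of order $1/\delta$ and still have positive counts. Lemma 2.1 turns the magnified counts into a measure on profiles, and this measure prefers the cells that chance has favored. On its profiles, chance should move a log count by about $M/(n\delta)$.

There is a difficulty when $m\ge3$. The test only sees the sensitive values with the largest counts, and the value we push may be far below them. Which values are on top depends on the profile, and hence on how we push. We must therefore move every value that could be on top.

For a group $G$, let $\mu_b(G)=\sum_{i\in G}\pi_i(b)$, which lies between $\beta|G|$ and $|G|$. Define

$$P_b(U)=\frac{\mu_b(U)}{\mu_b(\hat U)},\qquad H_b(x)=\sum_v\ln P_b(x_v).$$

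Up to a term independent of $x$, $H_b$ is what $L_b$ would be if every count equaled its expectation. For a perturbation $g\in\mathbb R^n$, define

$$\xi_b(U)=\frac{g(U)}{\mu_b(U)}-\frac{g(\hat U)}{\mu_b(\hat U)},\qquad Z_b(x)=\sum_v\xi_b(x_v),\qquad\chi=\sum_U\mu_1(U)\,\xi_1(U)^2.$$

Thus $Z_b$ is the derivative of $H_b$ in the direction $g$. The following lemma gives a measure under which, on average, each value $b$ either has a large derivative or lies far below value 1.

**LEMMA 4.1 (STEERING).** *There are constants $\kappa,\delta_0>0$ such that the following holds. If $0<\delta\le\delta_0$ and $|g(U)|\le\delta|U|$ for all cells, then there are a spread measure $\nu$ and a number $\theta\in(0,1]$ with*

$$\int\min_b\big[Z_b+\theta(H_1-H_b)\big]\,d\nu\ \ge\ \frac{\kappa\chi}{\delta}-2mn.$$

**PROOF.** We will choose a magnification $t\le\beta/(2\delta)$ and take $w_i=\pi_i(1)+tg_i$ and $\nu=Q_w$. Every group satisfies $\frac12\mu_1(G)\le w(G)\le\frac32\mu_1(G)$, so $\nu$ is spread.

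*One step.* Fix a separator group $S$ and a value $b$. Sums below run over the cells in $S$, and norms and inner products are weighted by the distribution $P_1$ on these cells. Put

$$\xi=\xi_1,\qquad f=\frac{P_1}{P_b}-1,\qquad z=\frac{g(S)}{\mu_1(S)},\qquad r=\frac{\mu_1(S)}{\mu_b(S)},\qquad t'=\frac{t\,\mu_1(S)}{w(S)}.$$

We have $\beta^2\le1+f\le\beta^{-2}$, $\beta\le r\le1/\beta$, $|z|\le1/(2t)$, $|\xi|\le1/t$, and $t/2\le t'\le2t$. Let $W(U)=w(U)/w(S)$ be the distribution with which $\nu$ chooses a cell in $S$. Then $W\le3P_1$, and direct substitution gives

$$W=P_1(1+t'\xi),\qquad\xi_b=r\big[(1+f)\xi+zf\big].\tag{2}$$

Let $\varepsilon=\|f\|$ and $\tau=t\|\xi\|$. These measure the distance from $P_1$ to $P_b$ and to $W$, respectively. We have $\sum P_1\xi=0$. Since $\sum P_bf=0$, we also have $\sum P_1f=\sum P_bf^2=O(\varepsilon^2)$. By (2),

$$\begin{aligned}
\mathbb E_W\,\xi_b&=r\Big[t'\sum P_1(1+f)\xi^2+(1+t'z)\langle f,\xi\rangle+z\sum P_1f\Big]\\
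&\ge\frac1t\Big[\frac{\beta^3}2\tau^2-O(\varepsilon\tau)-O(\varepsilon^2)\Big].
\end{aligned}$$

Next, $\mathrm{KL}(P_1\|P_b)\ge\sum(\sqrt{P_1}-\sqrt{P_b})^2=\Omega(\varepsilon^2)$, and $|\ln(1+f)|\le\beta^{-2}|f|$. Hence

$$\mathbb E_W\ln(1+f)=\mathrm{KL}(P_1\|P_b)+t'\langle\xi,\ln(1+f)\rangle\ge\Omega(\varepsilon^2)-O(\varepsilon\tau).$$

Set $\theta=K_0/t$ and $\Delta=\xi_b+\theta\ln(1+f)$. If the constant $K_0$ is large enough, the last two estimates combine to give constants $\kappa_1>0$ and $K_1\ge2\kappa_1$ with

$$t\,\mathbb E_W\Delta\ge3\kappa_1(\tau^2+\varepsilon^2)-K_1\varepsilon\tau.$$

By (2), $|\Delta|=O(|\xi|+|f|/t)$. Therefore $|\Delta|=O(1/t)$ and $\mathbb E_W\Delta^2=O((\tau^2+\varepsilon^2)/t^2)$. Once $t$ exceeds a suitable constant $t_*$, we have $\theta\le1$ and $|\Delta|\le1$, and the inequality $e^{-\Delta}\le1-\Delta+\Delta^2$ yields

$$\ln\mathbb E_We^{-\Delta}\le-\frac1t\Big[2\kappa_1(\tau^2+\varepsilon^2)-K_1\varepsilon\tau\Big].\tag{3}$$

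*Choosing the magnification.* The bracket in (3) can be negative only if $\tau$ and $\varepsilon$ are comparable. Let $R=K_1/\kappa_1$. Call $S$ *resonant* if $\varepsilon/R<\tau\le R\varepsilon$ for some $b$.

If $S$ is not resonant, then $K_1\varepsilon\tau\le\kappa_1(\tau^2+\varepsilon^2)$ for every $b$, and the bracket is at least $\kappa_1\tau^2$. In all cases it is at least $(\kappa_1-K_2)\tau^2$, where $K_2=K_1^2/(8\kappa_1)$. Writing $\|\xi\|_S$ for the norm at $S$, define

$$\varphi(S)=t\|\xi\|_S^2\big(\kappa_1-K_2\mathbf 1[S\text{ is resonant}]\big).$$

We have shown that

$$\mathbb E_We^{\varphi(S)-\Delta}\le1\qquad\text{for every }S\text{ and }b.\tag{4}$$

Let $J=\lceil6mK_2/\kappa_1\rceil$, and consider the candidates $t=\frac{\beta}{2\delta}R^{-2j}$ for $0\le j<J$. They are all $\Omega(1/\delta)$, and they exceed $t_*$ if $\delta_0$ is small. Neither $\varepsilon$ nor $\|\xi\|_S$ depends on $t$, so each $S$ is resonant for at most $m$ candidates. Since $\chi=\sum_S\mu_1(S)\|\xi\|_S^2$, there is a candidate for which the resonant groups contribute at most $m\chi/J$ to this sum. For that $t$,

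$$\sum_Sw(S)\varphi(S)\ge t\Big(\frac{\kappa_1\chi}2-\frac{3K_2m\chi}{2J}\Big)\ge\frac{t\kappa_1\chi}4.\tag{5}$$

*Summing along a profile.* Let $\Phi(x)=\sum_v\varphi(\hat x_v)$. The left side of (5) is $\int\Phi\,d\nu$. The sum of the increments $\Delta$ along $x$ is $F_b(x)$, where $F_b=Z_b+\theta(H_1-H_b)$. Summing out $x_p,x_{p-1},\dots,x_1$ and applying (4) each time gives

$$\int e^{\Phi-F_b}\,d\nu\le w([n])\le2n.$$

Finally, $\Phi-\min_bF_b\le\sum_be^{\Phi-F_b}$. Integrating this inequality and using (5) proves the lemma. ∎

## 5. REJECTING LARGE SCHEMES

Throughout this section we assume the hypotheses of Theorem 3.1, with $K$ chosen after all other constants. We show that the test fails on many profiles with probability at least $1/p$ (Sections 5.1 and 5.2), and then amplify this probability (Section 5.3).

For a vector in $\mathbb R^m$, its *gap* is its largest coordinate minus its second largest. Let $\lambda=\ln(m\Gamma)$. The test fails if $L(x)=(L_1(x),\dots,L_m(x))$ has gap greater than $\lambda$ at some profile.

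### 5.1 A Linear Approximation

Let $\delta=4\sqrt{\ln n/k}$. We may assume that $\delta\le\min(\delta_0,\beta/2)$. A column is *typical* if

$$|N_b(G)-\mu_b(G)|\le4\sqrt{|G|\ln n}$$

for all $b$ and all groups $G$. A sign vector $g\in\{\pm1\}^n$ is typical if every $|g(G)|$ obeys the same bound. This bound is at most $\delta|G|$, so a typical column has $N_b(G)\ge\beta|G|/2$. There are at most $2n^2$ groups. By Hoeffding's inequality, $Y$ and a uniformly random $g$ are each typical with probability $1-O(n^{-6})$.

For a profile $x$, define

$$\alpha_{b,i}(x)=\sum_v\left(\frac{\mathbf 1[i\in x_v]}{\mu_b(x_v)}-\frac{\mathbf 1[i\in\hat x_v]}{\mu_b(\hat x_v)}\right),$$

$$\Lambda_b(x)=H_b(x)+\sum_i\alpha_{b,i}(x)\big(\mathbf 1[Y_i=b]-\pi_i(b)\big),$$

$$u(x)=1+\ln n\sum_{v:\,x_v\text{ is split}}\frac1{|x_v|}.$$

Note that $Z_b=\sum_i\alpha_{b,i}g_i$. Cells that are not split contribute nothing to $\alpha_{b,i}$, so $|\alpha_{b,i}|\le u/\beta$. Since there are at most $2M$ split cells, every spread measure satisfies

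$$\int u\,d\nu\le2n+4M\ln n.\tag{6}$$

**LEMMA 5.1.** *If $Y$ is typical, then $|L_b(x)-\ln n-\Lambda_b(x)|\le32\beta^{-2}u(x)$ for all $b$ and $x$.*

**PROOF.** Write $N_b(G)/\mu_b(G)=1+y(G)$. Then $|y(G)|\le1/2$ and $y(G)^2\le16\ln n/(\beta^2|G|)$. By (1),

$$L_b(x)=\ln N_b([n])+H_b(x)+\sum_v\big[\ln(1+y(x_v))-\ln(1+y(\hat x_v))\big].$$

Replacing each $\ln(1+y)$ by $y$ turns the last two terms into $\Lambda_b(x)$. The error at $v$ is zero if $x_v$ is not split. Otherwise it is at most $y(x_v)^2+y(\hat x_v)^2\le32\ln n/(\beta^2|x_v|)$. Finally, $|\ln N_b([n])-\ln n|\le\ln(2/\beta)\le32\beta^{-2}$. ∎

### 5.2 Producing a Gap

Steering will give one value a lead in expectation. The next lemma shows that the remaining randomness cannot reliably turn such a lead into a tie.

**LEMMA 5.2.** *For every constant $\gamma\ge1$ there is a constant $A$ with the following property. Let the $Y_i$ be independent and take each value with probability at least $\beta/2$. For $b\in[m]$, let $V_b=h_b+\sum_i\alpha_{b,i}\mathbf 1[Y_i=b]$, where $h_b$ is any real number and $|\alpha_{b,i}|\le1/\beta$. If some $a$ satisfies $\mathbb EV_a\ge\mathbb EV_b+A$ for all $b\ne a$, then $V$ has gap at least $\gamma$ with probability at least $1/4$.*

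**PROOF.** Take $A\ge2\gamma$ large. Let $X$ be a sum of independent centered variables bounded by a constant, and let $\sigma$ be its standard deviation. The Berry–Esseen theorem [10] says that its distribution function is within $O(1/\sigma)$ of that of a centered normal variable with the same variance. This has two consequences.

* $X$ lies in any given interval of length $2\gamma$ with probability $O(\gamma/\sigma)$.
* $\Pr[X\ge-A/4]\ge\frac12-O(A^{-1/2})$. This follows from Berry–Esseen if $\sigma>\sqrt A$, and from Chebyshev's inequality otherwise.

Put $X_b=V_b-\mathbb EV_b$. If $m=2$, the second consequence applied to $X_a-X_b$ proves the lemma.

Suppose $m\ge3$. Call $b$ *volatile* if $\sum_i\alpha_{b,i}^2>A$, and *calm* otherwise. A calm $b$ has $X_b\le A/4$ except with probability $O(1/A)$.

Now let $b$ be volatile and $b'\ne b$. The $i$th summand of $V_b-V_{b'}$ equals $\alpha_{b,i}$ when $Y_i=b$, and equals $0$ when $Y_i$ is a third value. Its variance is therefore at least $\beta^2\alpha_{b,i}^2/4$. By the first consequence, $|V_b-V_{b'}|\ge\gamma$ except with probability $O(\gamma/\sqrt A)$.

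For large $A$, all of these events and the event $X_a\ge-A/4$ hold together with probability at least $1/4$. Consider the two largest coordinates in that case. If either is volatile, they differ by at least $\gamma$. If both are calm, they differ by at least $A/2$, because every calm $b\ne a$ has $V_b\le V_a-A/2$. ∎

**DEFINITION 5.1 (ROBUST FAILURE).** *A column fails robustly if it is typical and some spread measure gives mass at least $n/p$ to the profiles at which $L$ has gap at least $\lambda+1$.*

**LEMMA 5.3.** *$Y$ fails robustly with probability at least $1/p$.*

**PROOF.** We generate $Y$ in two stages. First choose $g\in\{\pm1\}^n$ and $a\in[m]$ independently and uniformly. Then, with $\rho=\beta/(2m)$, draw the $Y_i$ independently according to

$$\Pr[Y_i=b\mid g,a]=\pi_i(b)+\rho g_i\big(m\mathbf 1[b=a]-1\big).$$

These probabilities are at least $\beta/2$. Averaging over $g$ shows that $Y$ has the correct distribution. Let $A$ be given by Lemma 5.2 for $\gamma=\lambda+1+64\beta^{-2}$.

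If $g$ is typical, take $\nu$ and $\theta$ from Lemma 4.1, and let $F=\min_b[Z_b+\theta(H_1-H_b)]$. If it is not, put $\nu=0$. These choices depend only on $g$. Call a profile *steep* if $F(x)\ge(A/\rho)\,u(x)$.

*Many profiles are steep.* Suppose that $|U|\le|\hat U|/2$. For $i\in U$, the coefficient of $g_i$ in $\xi_1(U)$ is

$$\frac{\mu_1(\hat U\setminus U)}{\mu_1(U)\mu_1(\hat U)}\ge\frac{\beta}{2\mu_1(U)}.$$

Hence $\mathbb E[\mu_1(U)\xi_1(U)^2]\ge\beta^2/4$. There are at least $M$ such cells, so $\mathbb E\chi\ge\beta^2M/4$. Since $\chi=O(n^2)$ for every sign vector, the typical ones contribute at least $\beta^2M/8$ to this expectation.

For typical $g$ we have $F\le Z_1\le p$. Therefore

$$\int F\,d\nu\le\frac A\rho\int u\,d\nu+p\,\nu(\text{steep}).$$

Lemma 4.1 and (6) now give

$$p\,\mathbb E\,\nu(\text{steep})\ge\frac{\kappa\beta^2}8\cdot\frac M\delta-2mn-\frac A\rho(2n+4M\ln n).$$

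The hypotheses of Theorem 3.1 say that $n\le\frac4K\cdot\frac M\delta$ and $M\ln n\le\frac4{\sqrt K}\cdot\frac M\delta$. For large $K$ we conclude that

$$\mathbb E\,\nu(\text{steep})\ge16mn/p.\tag{7}$$

*Steep profiles often have a gap.* Fix a typical $g$ and a steep profile $x$. With probability at least $1/m$, the chosen value $a$ maximizes $H_b(x)$ over $b$. Suppose that it does. Steepness, together with $H_1\le H_a$ and $\theta\le1$, gives

$$Z_b\ge\frac A\rho u-\theta(H_1-H_b)\ge\frac A\rho u-(H_a-H_b)\qquad\text{for every }b.$$

It follows that

$$\mathbb E[\Lambda_a\mid g,a]=H_a+(m-1)\rho Z_a\ge H_a+Au,$$

while for $b\ne a$,

$$\mathbb E[\Lambda_b\mid g,a]=H_b-\rho Z_b\le H_b+\rho(H_a-H_b)\le H_a.$$

Lemma 5.2 applies to $\Lambda(x)/u(x)$. So, given $g$, the gap of $\Lambda(x)$ is at least $\gamma u(x)$ with probability at least $1/(4m)$. If $Y$ is also typical, Lemma 5.1 shows that the gap of $L(x)$ is then at least $\lambda+1$.

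Let $T$ be the $\nu$-mass of the profiles where $L$ has gap at least $\lambda+1$, with $T=0$ if $Y$ is not typical. By (7),

$$\mathbb ET\ge\frac{4n}p-2n\cdot O(n^{-6})\ge\frac{3n}p.$$

Since $T\le2n$, we obtain $\Pr[T\ge n/p]\ge1/p$. ∎

### 5.3 Amplification

**LEMMA 5.4.** *If $Y$ fails robustly and $Y'$ differs from $Y$ in fewer than $\beta n/(64p^2)$ positions, then the scheme fails the test on $Y'$.*

**PROOF.** Let $\nu$ witness the robust failure, let $D$ be the set of changed positions, and put

$$\psi(x)=\sum_v\left(\frac{|D\cap x_v|}{|x_v|}+\frac{|D\cap\hat x_v|}{|\hat x_v|}\right).$$

Since $\nu$ is spread, $\int\psi\,d\nu\le4p|D|$. By Markov's inequality, the profiles with $\psi>\beta/16$ have mass at most $64p|D|/\beta<n/p$. Thus there is a profile $x$ with $\psi(x)\le\beta/16$ at which $L$ has gap at least $\lambda+1$.

Let $G$ be a group selected by $x$. Passing to $Y'$ changes $N_b(G)\ge\beta|G|/2$ by at most $|D\cap G|\le\beta|G|/16$. It therefore changes $\ln N_b(G)$ by at most $4|D\cap G|/(\beta|G|)$. Now

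$$L_b(x)=\sum_{v\ge1}\ln N_b(x_v)-\sum_{v\ge2}\ln N_b(\hat x_v),$$

so each $L_b(x)$ changes by at most $4\psi(x)/\beta\le1/4$. The gap remains greater than $\lambda$. ∎

**PROOF OF THEOREM 3.1.** Let $X$ be the Hamming distance from $Y$ to the set of columns that fail robustly. Changing one $Y_i$ changes $X$ by at most 1. By McDiarmid's inequality [18], for $s\ge0$ each of the events $X\ge\mathbb EX+s$ and $X\le\mathbb EX-s$ has probability at most $e^{-2s^2/n}$. Multiplying the two tail bounds gives, for every $r\ge0$,

$$\Pr[X=0]\cdot\Pr[X\ge r]\le e^{-r^2/n}.$$

(If $r<\mathbb EX$, the bound on the first factor is enough.) By Lemma 5.3, $\Pr[X=0]\ge1/p$. By Lemma 5.4, passing the test implies $X\ge\beta n/(64p^2)$. The theorem follows. ∎

## 6. CONSTRUCTIONS

In this section we show how little room is left in Theorem 3.2. The examples satisfy both anonymity requirements of Definition 2.1 and a strong form of diversity.

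**DEFINITION 6.1 (FLATNESS).** *A collection is $\eta$-flat if, at every nonsensitive tuple of positive maxent count, the maxent counts of any two sensitive values are within a factor $e^\eta$.*

For small $\eta$, flatness implies maxent $(c,\ell)$-diversity whenever $c(m-\ell+1)>1$, and the entropy version whenever $\ell<m$. We fix $m\ge2$ and $\eta\in(0,1]$, let implied constants depend on them, and take $n$ sufficiently large. In Sections 6.1 and 6.2, the $Y_i$ are independent and uniform.

### 6.1 Reaching the Bound

**THEOREM 6.1.** *Let $\ln^3n\le k\le n/(8m)$. There are nonsensitive data with $d\le\sqrt k$ and a fixed scheme with $M=\Theta(n/\sqrt k)$ such that:*

1. *With probability at least $1-1/n$, the marginals are $k$-link anonymous, $k$-combinatorially anonymous, and $\eta$-flat.*
2. *The marginals and the nonsensitive data determine $\Omega(n\log k/\sqrt k)$ sensitive values.*

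For $K\ln^3n\le k\le n^{2/7}$, this example lies within the scope of Theorem 3.2. The exponent $1/2$ in its bounds on $M$, on information, and on exposure is therefore optimal. When also $k=n^{\Omega(1)}$, these upper and lower bounds differ by a factor $O(\sqrt{\log n})$.

**PROOF.** Let $\varepsilon=\eta/10$, $q=\lfloor\varepsilon\sqrt k\rfloor$, and $\tau=\lfloor(q\ln q)/5\rfloor$. Divide the individuals into blocks of sizes between $8mk$ and $16mk$, and let the attribute $B$ name the block. Designate $\tau$ *targets* in each block.

Give each individual independent fair bits $X_1,\dots,X_q$. For a target, let $X'_1,\dots,X'_q$ be further independent fair bits. For everyone else, let $X'_j=X_j$. Publish $\{B,X_j,C\}$ and $\{B,X'_j,C\}$ for all $j$. This is a scheme with $d=2q+1$ and $M=\Theta(qn/k)$.

*Recovery.* Fix a block and a value $b$. Subtracting the count for $X_j=1$ from the count for $X'_j=1$ gives

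$$\sum_{\text{targets }i}\big(X'_j(i)-X_j(i)\big)\mathbf 1[Y_i=b].$$

These $q$ sums determine which targets have value $b$, unless the coefficient matrix annihilates a nonzero vector in $\{-1,0,1\}^\tau$. We bound this event by the coin-weighing argument of Erdős and Rényi [9]. One row annihilates a given vector with $s\ge1$ nonzero entries with probability $\binom{2s}s4^{-s}\le\min(\frac12,s^{-1/2})$. Treating $s\le\sqrt q$ and $s>\sqrt q$ separately, the failure probability is at most

$$(2\tau+1)^{\sqrt q}\,2^{-q}+3^\tau q^{-q/4}\le2^{-q/2}.$$

Since $q=\Omega(\log^{3/2}n)$, recovery works in all blocks except with probability $n^{-3}$.

*Flatness.* Except with probability $n^{-3}$, every block $G$ has $N_b(G)=(1+o(1))|G|/m\ge4k$ for all $b$. Condition on such a column, and fix $G$ and $b$. Let $f_j$ be the average of $(-1)^{X_j}$ over the members of $G$ with value $b$, and define $f'_j$ similarly.

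For each of the $2^q$ choices of signs, Hoeffding's inequality gives

$$\Pr\Big[\sum_j\pm f_j\ge\varepsilon\Big]\le e^{-2\varepsilon^2k/q}\le e^{-2q}.$$

So, except with probability $n^{-3}$, we have $\sum_j|f_j|\le\varepsilon$ and $\sum_j|f'_j|\le\varepsilon$ for all $G$ and $b$. By (1), the maxent count of $b$ at a profile in $G$ is

$$N_b(G)\,4^{-q}\prod_j(1\pm f_j)(1\pm f'_j).$$

The logarithm of the product is at most $4\varepsilon$ in absolute value. The counts of two values are thus within a factor $e^{8\varepsilon+o(1)}\le e^\eta$.

*Anonymity.* On the same event, every cell contains at least $k$ individuals with value 1. This gives link anonymity. Among the members of a block who have value 1, we can permute each bit column separately without changing any marginal. We can therefore give $k$ of them any desired bit pattern, which proves combinatorial anonymity.

The total failure probability, over the bits and $Y$, is at most $3n^{-3}$. Some fixed choice of the bits therefore has failure probability at most $1/n$ over $Y$. Recovery depends only on the bits, so it holds for this choice. ∎

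It is essential that diversity is checked on the combined estimate. If we take $q=8mk$ in this construction, every individual can be a target. With high probability both anonymity requirements still hold and each marginal is flat on its own, yet the whole column is determined.

### 6.2 Without Decomposability

The privacy definitions of [14] apply to arbitrary collections. For these, increasing $k$ need not reduce the number of exposed individuals below $\Omega(n/\log n)$.

**THEOREM 6.2.** *There is a constant $K'$ such that the following holds for $2\le k\le n/(K'\ln n)$. There are nonsensitive data with $d\le12k+1$ and a fixed collection of marginals such that:*

1. *With probability at least $1-1/n$, the marginals are $k$-link anonymous, $k$-combinatorially anonymous, and $\eta$-flat.*
2. *The marginals and the nonsensitive data determine $\Omega(n/\log n)$ sensitive values.*

For $k=\lfloor n^{1/8}\rfloor$, say, every hypothesis of Theorem 3.2 holds except decomposability, and the conclusion fails by a power of $n$.

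**PROOF.** Choose $r$ with $k\le2^r<2k$, and let $s$ be an integer equal to a large constant times $\ln n$, rounded up. Form blocks of sizes between $2^{r+2}s$ and $2^{r+3}s$, named by $B$. Distribute the members of each block as evenly as possible over the positions $y\in\mathbb F_2^2\times\mathbb F_2^r$. We regard the positions as an array with four rows and $2^r$ columns.

Let $V$ be the space of linear forms on $\mathbb F_2^{r+2}$ that depend only on the column. For each linear form $e\notin V$, create the attribute $X_e=e(y)$. Publish

$$\{B,X_e,X_{e'},X_{e+e'},C\}\qquad\text{whenever }e,e',e+e'\notin V.$$

In each column of each block, choose one target from the first row. Let $y'$ be the position obtained by moving the targets to the second row and leaving everyone else in place. Create attributes $X'_e=e(y')$, and publish the corresponding marginals for them as well.

*What the marginals say.* The zero counts force the bits $h(e)=X_e$ of any possible tuple to satisfy $h(e)+h(e')=h(e+e')$ whenever all three forms lie outside $V$. We claim that $h$ extends to a linear function.

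For $e\in V$, define $h(e)=h(z)+h(z+e)$ with $z\notin V$. Two choices $z,z'$ from different cosets of $V$ give the same answer, since

$$h(z)+h(z')=h(z+z')=h(z+e)+h(z'+e).$$

There are three nonzero cosets, so all choices agree. Additivity follows from the definition when exactly one of $e,e',e+e'$ lies in $V$. When all three do, it follows by using $z$ for $e$ and $z+e$ for $e'$. This proves the claim, and so every possible bit pattern comes from a unique position.

Fix a block and a value $b$, and let $N(y)$ be the array of counts. The first family of marginals specifies exactly the total of $N$ and its Fourier coefficients outside $V$. The arrays consistent with that family are therefore the nonnegative arrays

$$N(y)+\zeta(\text{column of }y),\qquad\text{where }\textstyle\sum_j\zeta(j)=0.\tag{8}$$

The same holds for the array $N'(y')$ and the second family.

*Recovery.* By (8), differences within a column are known. Subtract the third-row count from the first-row count, in $N$ and in $N'$. The two results differ by 1 if the column's target has value $b$, and agree otherwise. This determines the values of all targets, of which there are at least $n/(8s)$.

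*Flatness.* Let $\varepsilon=\eta/30$, and let $\mu$ be the size of the block divided by $2^{r+2}m$. By Hoeffding's inequality, with probability at least $1-1/n$, all entries of $N$ and $N'$ lie in $[(1-\varepsilon)\mu,(1+\varepsilon)\mu]$, for every block and value.

Given $B$ and $C$, the two families constrain disjoint sets of attributes. The maxent distribution therefore makes them independent and maximizes the entropy of each over (8).

The maximizer has $|\zeta(j)|\le2\varepsilon\mu$ for all $j$. Indeed, suppose that $\zeta(j)>2\varepsilon\mu$, and choose $j'$ with $\zeta(j')<0$. Every entry in column $j$ then exceeds every entry in column $j'$, so shifting a little mass from $j$ to $j'$ increases the entropy. The case $\zeta(j)<-2\varepsilon\mu$ is symmetric.

Each positive maxent count is the product of two entries in $[(1-3\varepsilon)\mu,(1+3\varepsilon)\mu]$, divided by the total of $N$. The counts of two values are thus within a factor $\big(\frac{1+3\varepsilon}{1-3\varepsilon}\big)^3\le e^\eta$.

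*Anonymity.* Every nonempty nonsensitive cell of a marginal consists of $2^r\ge k$ occupied positions. For combinatorial anonymity, fix a block and any pair $(y,y')$, and take $b=1$. In (8), let $\zeta=2^r-1$ on the column of $y$ and $\zeta=-1$ elsewhere. On the event above, this is a nonnegative integer array with at least $k$ records at $y$. Do the same for $y'$, and match the records of the two arrays so that $k$ of them receive both positions. ∎

### 6.3 Values Known in Advance

The assumption $\beta>0$ cannot simply be dropped either. Let $m=2$ and $k\ge\ln^3n$. Let $q=\lfloor\varepsilon k^{2/3}/\ln^{1/3}n\rfloor$ for a small constant $\varepsilon$, and suppose that $4k+q$ divides $n$.

Each block contains $q$ targets with independent uniform values. It also contains two sets $G_0$ and $G_1$ whose values are known to the adversary, each with $k$ individuals of each value. Let $X_j=1$ on $G_1$ and on the $j$th target, and $X_j=0$ elsewhere. Publishing all $\{B,X_j,C\}$ exposes every target. Both anonymity requirements hold, as in Theorem 6.1.

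With probability at least $1-1/n$, the two counts of every group differ by at most $5\sqrt{q\ln n}$. Both counts are at least $k$, so

$$|L_1-L_2|\le2q\cdot\frac{5\sqrt{q\ln n}}k\le10\varepsilon^{3/2}\le\eta$$

at every profile. This flat, decomposable collection exposes $\Omega(n/(k\log n)^{1/3})$ individuals.

## 7. RELATED WORK

The privacy requirements, the use of decomposable marginals, and the reduction to marginals containing the sensitive attribute are all from Kifer and Gehrke [14]. They give algorithms for checking a collection, but do not bound the information in a collection that passes. We know of no earlier bound of this kind beyond counting cells, which gives $O(pn\log n/k)$ for a fixed scheme and says nothing once $p$ reaches $k$.

Most results on overlapping counts are attacks. Trackers defeat restrictions on group size [6]. Dinur and Nissim [7] showed that many accurate counts permit reconstruction, and this was extended to marginals and other statistics in [12, 13], for an adversary who knows the nonsensitive data. Ganta, Kasiviswanathan and Smith [11] attack releases that were anonymized separately. Wong et al. [22] and Cohen [5] exploit the way the anonymization is selected. Theorem 3.2 bounds the total effect of all such attacks on a single admissible collection, within the model of Section 3.1.

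There are also guarantees for exact answers. Dobkin, Jones and Lipton [8] restrict the overlap between queries. Noiseless privacy [2] and coupled-worlds privacy [1] use randomness in the data to protect individuals, for restricted families of statistics. Li, Qardaji and Su [16] combine sampling with a data-independent $k$-anonymization, and Rameshwar and Tandon [19] study how diversity degrades when datasets are linked. Our guarantee concerns the average individual, so it is weaker in kind than the guarantees of [1, 2, 16]. In exchange, it allows arbitrary overlaps and data-dependent selection, and it follows from a test that the publisher already performs.

Several of our tools are classical. The extension of consistent marginals along a junction tree goes back to Vorob'ev [21]. Correlating a statistic with the fluctuations of its input, as we do in bounding $\mathbb E\chi$, is familiar from fingerprinting arguments [4]. Section 5.3 is a standard use of concentration [18]. The constructions use random coin weighing [9] and the triple constraints of linearity testing [3].

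## 8. CONCLUSIONS AND FUTURE WORK

The maxent test treats overlapping marginals as separate pieces of evidence, and so it multiplies their chance imbalances together. Under the assumptions of Theorem 3.2, this limits a decomposable collection to roughly $\sqrt k$ times as many sensitive counts as a single $k$-anonymous table can hold. The limit can be reached up to logarithmic factors, and reaching it can expose roughly one individual in $\sqrt k$.

Our results are asymptotic. We have not optimized the constants or the exponent in $d\le n^{1/7}$, and the upper bound says nothing for the small values of $k$ that are common in practice. It remains to close the logarithmic gap between Theorems 3.2 and 6.1, and to find the correct bound when the adversary knows some of the sensitive values in advance.
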